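# Optimal Dynamic Observers for Timed Systems without Resource Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least mean cost of a dynamic observer that diagnoses a timed automaton, when the clocks, precision and memory of the observer are not bounded in advance. Take plants with three clocks, $n\ge2$ sensors of price 1, and some free sensors. No algorithm separates the plants where a finite observer needs one priced sensor at a time from those where every correct observer costs $n$. The same factor $n$ separates finite observers from computable ones, and computable observers from arbitrary ones. In contrast, when sensors are charged per time unit and a tolerance $\delta>0$ is given, we compute in 2EXPTIME a finite-state observer with a digital clock. Its cost is at most the optimum, over all observers, for the plant enlarged by $\delta$ and the detection delay shortened by $\delta$. The limit of this perturbed optimum as $\delta\to0$ is again inapproximable.

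## I. Introduction

In fault diagnosis [15], a plant is modelled by an automaton with an unobservable fault event. A diagnoser sees some of the other events and must report every fault within a bounded delay. A *dynamic observer* saves energy by choosing, after each event it sees, which sensors to keep on. For finite automata, a cheapest dynamic observer can be computed, and it is finite-state [7].

***Dynamic Observers for Timed Automata.*** Diagnosis of timed automata goes back to Tripakis [16]. Cassez [6] introduced timed dynamic observers and their mean cost, and showed by an example that measuring time can reduce the number of active sensors to one. Following [4], his synthesis problems take as input a *resource*: the clocks, granularity and largest constant that the observer may use. He left open whether the bounded-cost problem for a given resource is decidable.

The resource is there to make synthesis finite, and a designer has no evident way to choose it. We therefore remove it, and ask how cheaply a timed plant can be diagnosed at all. We do not treat the problem for a given resource.

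***Our Contribution and Related Work.*** In our lower bounds each sensor is either free or *paid*, with price 1 per time unit.

1. For three-clock plants with $n$ paid sensors, no algorithm separates optimal cost at most 1 from optimal cost $n$, the cost of never switching anything off. This holds for finite, computable and arbitrary observers alike (Theorem 3).
2. There is a plant that can be diagnosed with one paid sensor at a time, but on which every correct *computable* observer costs $n$. Another plant separates computable from finite observers by the same factor (Theorem 4).
3. For four-clock plants with a single paid sensor, and computable or arbitrary observers, no algorithm separates optimal cost at most $1/n$ from optimal cost 1 (Theorem 5).
4. For every plant, a tolerance $\delta>0$ on the clock constraints and the delay allows synthesis against the optimum over all observers (Theorem 6). For all but countably many $\delta$, finite-state observers come arbitrarily close to that optimum. Sensors are charged per time unit here, with no switching costs.
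5. The limit of the optimum as $\delta\to0$ cannot be approximated within any factor below $n$ (Theorem 9).

Undecidability without resource bounds is known for several timed *control* problems [5], [8], [12]. The closest are the games of Clemente, Lasota and Piórkowski [8], studied further in [12], where one player chooses the timing and the other gives untimed replies. We use finite-word versions of these games and borrow the idea of a player who points out errors. That strategies can be stronger than finite controllers in such games is shown in [12].

These results do not transfer directly to observers. An observer cannot influence the plant, and it can avoid choosing between two strategies by running both at twice the price. Our main tool, Lemma 1, turns such a game into a plant on which even $n-1$ sensors cannot replace a winning strategy. The main step of the upper bound is an online retiming of runs that controls their cost even when unboundedly many switches occur in one time unit. Enlargement is due to Puri [14], and diagnosis with digital clocks was studied in [1].

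## II. Preliminaries

We write $[n]=\{1,\dots,n\}$.

### A. Timed Words and Timed Automata

A *timed word* is a finite sequence $(a_1,t_1)\cdots(a_m,t_m)$ with real *stamps* $0\le t_1\le\dots\le t_m$. Stamps are absolute times. As in [6], several events may share a stamp.

Timed automata (TA) are as in [2], [6]. Guards are conjunctions of constraints $x\bowtie d$ with $d$ rational, and invariants are conjunctions of upper bounds. Transitions are labelled by an event of $\Sigma$, the silent action $\tau$, or the fault $f$. *Runs* are finite, start at time 0 with all clocks zero, and may end with a delay. A TA is *closed* if it has no strict inequality.

For $\delta>0$, the *enlargement* $A^\delta$ replaces each upper bound $x<d$ or $x\le d$ by $x\le d+\delta$, and each lower bound by $x\ge d-\delta$. An equality counts as two bounds. We set $A^0=A$.

### B. Mean-Payoff Games

**Theorem 1 ([9], [17]).** *In a finite two-player game graph with integer weights and no dead ends, one of the following holds. Either the minimizer has a positional strategy under which every reachable cycle has weight at most 0, or the maximizer has one under which every reachable cycle has positive weight. The alternative and the strategy are computable in time polynomial in the size of the graph and the largest absolute weight.*

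## III. Observer Problems & Known Results

**Definition 1 (Observer).** An *observer* is any map $O$ from timed words over $\Sigma$ to subsets of $\Sigma$. Along a run it holds an *observation* $w$, initially empty, and its *active set* is $O(w)$. An event is appended to $w$, with its stamp, exactly when it belongs to the active set.

An observer is *finite* if it is given by a deterministic TA with finitely many locations, labelled by active sets as in [6]. It is *computable* if its restriction to words with rational stamps is computable. Finite observers are computable.

A run is *non-faulty* if it contains no $f$. It is *$\Delta$-faulty* if at least $\Delta$ time units elapse after some $f$. An observer is *valid* for $(A,\Delta)$ if no non-faulty run has the same duration and observation as a $\Delta$-faulty run. Equivalently, some diagnoser can work from its observations.

A *price function* $\pi:2^\Sigma\to\mathbb N$ is given by a table or as a sum of sensor prices. The *cost* of a run $\rho$ is the integral over time of the price of the active set. As in [6], the *mean cost* of an observer is
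$$\limsup_{T\to\infty}\ \sup\{\mathit{Cost}(\rho)/T \mid \rho\text{ is a run of duration }T\},$$
where $\sup\emptyset=0$. Its *peak cost* is the largest price of a set that it activates on some run.

Let $\mathrm{opt}(A,\Delta)$ be the infimum of the mean costs of valid observers, or $\infty$ if there are none. Restricting to finite or computable observers gives $\mathrm{opt}_{\rm fin}\ge\mathrm{opt}_{\rm comp}\ge\mathrm{opt}$.

**Problem 1 (Optimal Observer)**

INPUTS: A TA $A$, a rational delay $\Delta>0$ and a price function.

PROBLEM: Compute or approximate $\mathrm{opt}(A,\Delta)$, $\mathrm{opt}_{\rm comp}(A,\Delta)$ or $\mathrm{opt}_{\rm fin}(A,\Delta)$.

**Theorem 2 ([6], [16]).** *It is decidable whether a given finite observer is valid for $(A,\Delta)$.*

## IV. From Timed Games to Sensor Minimization

### A. Referees

A *referee* is a nondeterministic TA $R$ over $\Gamma\times\{0,\dots,g\}$, where $g\ge1$. It has initial and final locations, no invariants and no silent transitions. Elements of $\{0,\dots,g\}$ are *replies*. For a nonempty timed word $w$ over $\Gamma$ and a sequence $b$ of $|w|$ replies, $w\otimes b$ pairs each letter with its reply.

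A *strategy* $\sigma$ maps nonempty timed words over $\Gamma$ to replies. We write $\sigma^*(w)$ for its sequence of replies to the nonempty prefixes of $w$. Finite and computable strategies are defined as for observers.

- A strategy $\sigma$ is *safe* if $R$ accepts no word $w\otimes\sigma^*(w)$.
- A word $w$ is *fatal* if $R$ accepts $w\otimes b$ for every $b$.

We build a plant in which an observer gives replies by moving between $n$ sensors, called *channels*. With several sensors on, it can try many sequences of replies. But if one sensor is always off, the plant can ensure that at most $n$ of these attempts survive to the end. The plant then plays the game $n$ times and defeats one survivor each time.

### B. Scripts and Threads

Fix $n\ge2$. The free events are the letters of $\Gamma$, the *indices* $1,\dots,n$, and $\#$. The paid events are the *alarms* $a_1,\dots,a_n$. The price of a set is the number of alarms in it.

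- A *sweep* is any sequence $j_1\cdots j_n$ of $n$ indices.
- A *step* is a letter of $\Gamma$ followed by $g$ sweeps.
- A *stage* is a nonempty sequence of steps followed by $\#$.
- A *script* is a timed word consisting of $n$ stages.

The *word of a stage* consists of its $\Gamma$-letters, timed from the previous $\#$, or from time 0 for the first stage.

**Definition 2 (Thread).** A *thread* of a script, or of a prefix of a script, assigns a channel in $[n]$ to each point before, between and after its letters. It obeys one rule. Across the $s$-th index $j_s$ of a sweep, if the channel after the letter is $j_s$, then the channel before it is $s$. In all other cases, the channels before and after a letter are equal.

The rule is deterministic when read backwards. So there are exactly $n$ threads, and *thread $i$* is the one that ends on channel $i$.

The *reply* of a thread in a step is the number of sweeps of that step in which it changes channel at least once. A thread is *refuted* in a stage if $R$ accepts the word of that stage paired with the thread's replies.

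### C. The Plant $A_n(R)$

The plant first chooses silently between two modes.

In the *healthy mode* it emits an arbitrary script with arbitrary timing.

In the *risky mode* it also emits a script, subject to the following.

- It emits the alarm $a_j$ as the event immediately before each index $j$.
- It guesses $n$ threads letter by letter, keeping their current channels in its finite control.
- In stage $i$ it simulates $R$ on the replies of the $i$-th guessed thread. Each reply is guessed at the $\Gamma$-letter and checked at the end of the step.
- It emits $\#$ only if $R$ is in a final location. This restarts $R$ and resets its clocks.
- Before the last $\#$, it checks that the $i$-th guessed thread is on channel $i$ for every $i$, and that $R$ is in a final location. It then performs $f$, resets a clock $x$, and enters a location with invariant $x\le0$. The only transition from there emits the last $\#$.

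There are no other invariants. The plant uses only the clocks of $R$, which we assume has at least one.

Let $0\le\delta<1/2$. The enlargement $A_n(R)^\delta$ has the same description, with $R^\delta$ in place of $R$ and invariant $x\le\delta$. Since $\delta<1-\delta$, it has two properties.

**(P1)** Every $(1-\delta)$-faulty run contains a complete script, with an alarm before each index. For every $i$, thread $i$ is refuted in stage $i$ by $R^\delta$.

**(P2)** A non-faulty run that contains a complete script contains no alarm.

Call an observer *frugal* if it never has all $n$ paid sensors on during a healthy run. A healthy run can be extended by any delay. So an observer that is not frugal has mean cost and peak cost $n$.

**Lemma 1.** *Let $0\le\delta<1/2$, and consider validity for $(A_n(R)^\delta,1-\delta)$.*

*(a) The observer that keeps all sensors on is valid.*

*(b) Each strategy $\sigma$ yields an observer $O_\sigma$, independent of $\delta$, that always has exactly one paid sensor on. It is computable if $\sigma$ is computable, and finite with the same clocks if $\sigma$ is finite. If $\sigma$ is safe for $R^\delta$, then $O_\sigma$ is valid.*

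*(c) If $R^\delta$ has a fatal word, then no frugal observer is valid.*

*Proof.* Part (a) follows from (P1) and (P2).

(b) The observer keeps on the free sensors and the sensor $a_c$ of its current channel $c$. Initially $c=1$. At each $\Gamma$-letter it applies $\sigma$ to the word of the current stage so far, obtaining a reply $b$. It moves once in each of the first $b$ sweeps of that step: if it begins the sweep on channel $s$, it moves to $j_s$ on reading the $s$-th index. It makes no other moves. Apart from running $\sigma$, which is restarted at each $\#$, this needs only finite memory.

Suppose that $O_\sigma$ observes no alarm on some $(1-\delta)$-faulty run. Then every index differs from the channel that the observer holds just before that index. When the observer moves, it goes from $s$ to $j_s\ne s$. When it stays across an index, its channel afterwards differs from that index.

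Its sequence of channels is therefore a thread, say thread $i$, whose replies are those of $\sigma$. By (P1) this thread is refuted in stage $i$, so $\sigma$ is not safe.

Hence, for safe $\sigma$, the observation of every $(1-\delta)$-faulty run contains a complete script and an alarm. By (P2), no non-faulty run has such an observation.

(c) Let $O$ be frugal and let $w_1,\dots,w_n$ be nonempty timed words over $\Gamma$. Define the *script played against $O$* letter by letter, along a healthy run:

- stage $k$ has word $w_k$;
- indices and $\#$ carry the stamp of the preceding $\Gamma$-letter;
- each index is the least $j$ such that $a_j$ is off at that point.

Such a $j$ exists by frugality. We claim:

> $(*)$ If thread $i$ of this script is refuted in stage $i$ for every $i$, then $O$ is not valid.

Insert $a_j$ before each index $j$, with the same stamp. Under the hypothesis of $(*)$, the risky mode can emit the resulting word, and it performs $f$ in doing so. By induction along the word, no inserted alarm is observed, and the active sets agree with those of the healthy run. End both runs one time unit after the last $\#$. They have the same duration and observation, one is non-faulty, and the other is 1-faulty. This proves $(*)$.

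If each $w_k$ is a fatal word, every thread is refuted in every stage, so $(*)$ applies. ∎

## V. Sensor Minimization without Resource Bounds

Throughout this section $\Delta=1$.

### A. A Referee for Queue Machines

A *queue machine* $Q$ is a finite automaton in which every transition *writes* one symbol and may also *read* one. Consider a path $e_1\cdots e_m$ from its initial state. The path is *consistent* if, for each $k$, its $k$-th reading transition has position greater than $k$ and reads the symbol written by $e_k$.

Such machines simulate Turing machines in the usual way: the tape circulates through the queue, and transitions that only write extend it. Thus from a deterministic Turing machine $M$, run on empty input, we can compute $Q$ with two properties. It has a consistent accepting path iff $M$ accepts. If $M$ halts, its consistent paths have bounded length.

We match reads to writes at distance one, as in [2]. A *timed path* is a path with stamps $0<t_1<\dots<t_m$. A reading position $p$ is *justified* if there is $q<p$ such that:

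- $t_p=t_q+1$, and $e_p$ reads the symbol written by $e_q$;
- if $p$ is the first reading position, then $q=1$;
- otherwise $q>1$, and the previous reading position $p'$ satisfies $t_{p'}=t_{q-1}+1$.

**Lemma 2.** *(a) A timed path whose reading positions are all justified is consistent.*

*(b) Every consistent path has rational stamps that justify all its reading positions, with $t_p$ computable from $e_1\cdots e_p$.*

*Proof.* (a) The stamps are distinct, so $p$ determines $q$. By induction, the $k$-th reading position has $q=k$.

(b) Put $t_1=1$. Suppose that $t_1,\dots,t_p$ are chosen and that $k$ of these positions read. Consistency gives $k<p$. We maintain the inequality $t_p<t_{k+1}+1$.

If $e_{p+1}$ does not read, let $t_{p+1}$ be the midpoint of $t_p$ and $t_{k+1}+1$. If it reads, put $t_{p+1}=t_{k+1}+1$, which is less than $t_{k+2}+1$. In both cases the inequality is preserved. The $k$-th reading position is then justified by $q=k$. ∎

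Let $\Gamma$ be the set of transitions of $Q$, and let $g=1$. The referee $R_Q$ accepts $w\otimes b$ iff:

- $w$ is an accepting timed path; and
- the first reading position with reply 1, if there is one, is justified.

Three clocks and the constants 0 and 1 suffice. A clock $z$ checks that stamps strictly increase. To check a position $p$, the referee guesses $q$ and remembers the symbol written there. It resets $y$ at $q$ and tests $y=1$ at $p$. If $q>1$, it also resets $x$ at $q-1$ and tests $x=1$ at $p'$. The remaining conditions are finite-state.

### B. One Sensor or All of Them

**Theorem 3.** *Fix $n\ge2$. From a Turing machine $M$ one can compute a three-clock TA with $n$ paid sensors, all others being free, for which keeping all sensors on is valid and:*

*(i) if $M$ accepts, every valid observer has mean cost and peak cost $n$;*

*(ii) if $M$ does not accept, some valid computable observer has one paid sensor on at all times;*

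*(iii) if $M$ halts and rejects, this observer can be chosen finite.*

*Hence no algorithm separates the plants with $\mathrm{opt}_{\rm fin}\le1$ from those with $\mathrm{opt}=n$. None of the three optima can be approximated within a factor below $n$.*

*Proof.* Take $A_n(R_Q)$ and apply Lemma 1 with $\delta=0$.

(i) Time a consistent accepting path by Lemma 2(b). The resulting word is fatal.

(ii) Let $\sigma$ reply 1 exactly at the unjustified reading positions. This strategy is computable. If $R_Q$ accepts $w\otimes\sigma^*(w)$, then no reading position has reply 1, since the first such position would be justified. By Lemma 2(a), $w$ is then a consistent accepting path, and there is none. So $\sigma$ is safe.

(iii) Choose $K$ larger than the length of every consistent path. Let $\sigma$ act as in (ii) on the first $K$ positions and reply 0 afterwards. This strategy is finite: it resets a separate clock at each of these positions, and records the letters and which clocks equal 1.

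If $R_Q$ accepts $w\otimes\sigma^*(w)$, then, as before, the prefix of $w$ of length $\min(K,|w|)$ is consistent. So $|w|<K$ and $w$ is a consistent accepting path, a contradiction.

The last assertions follow because accepting and rejecting machines are recursively inseparable. ∎

**Remark 1.** Two free sensors suffice. Replace the free events by binary code words of a fixed length, and put each guard and reset on the last letter of its code word. Put each alarm before the code word of its index, and $f$ before the very last letter. The proofs are unchanged. If all $n+2$ sensors then have price 1, the two cases have optimal cost at most 3 and at least $n$.

### C. Finite, Computable and Arbitrary Observers

**Theorem 4.** *For each $n\ge2$ there are three-clock TA $A$ and $A'$, each with $n$ paid sensors and all others free, such that*

*(a) $\mathrm{opt}_{\rm comp}(A,1)\le1$ and $\mathrm{opt}_{\rm fin}(A,1)=n$;*

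*(b) $\mathrm{opt}(A',1)\le1$ and $\mathrm{opt}_{\rm comp}(A',1)=n$.*

*Proof.* (a) Consider the plants of Theorem 3. Validity of a finite observer is decidable by Theorem 2. Its frugality is a reachability question for a TA, so it is decidable too. The existence of a valid frugal finite observer is thus semi-decidable, and it implies that $M$ does not accept.

Non-acceptance is not semi-decidable. So for some non-accepting $M$ there is no such observer. Let $A$ be its plant and apply Theorem 3(ii).

(b) Let $\varphi_0,\varphi_1,\dots$ be an effective enumeration of the partial computable functions from $\mathbb N$ to $\{0,1\}^n$. Let $Q$ first write any number $m$ of ones, and then $n$ question marks, without reading. It then computes $\varphi_m(m)$ and, if this is defined, enters an accepting state named by the result.

The replies at the $n$ question marks form the *answer*. Let $R$ be $R_Q$ with one more condition: the answer must differ from the name of the accepting state reached. Put $A'=A_n(R)$.

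Consider the strategy that answers $\varphi_m(m)$ whenever it is defined, and replies 1 at a reading position iff that position is unjustified. If $R$ accepted one of its plays, the path would be consistent. It would then end in the state named by the answer, which $R$ forbids. So the strategy is safe, and $\mathrm{opt}(A',1)\le1$.

Now let $O$ be computable and frugal. We choose words $w_1,\dots,w_n$ with rational stamps in turn. Suppose $w_1,\dots,w_{k-1}$ are fixed. For each $m$, begin stage $k$ with the $m+n$ initial transitions of $Q$, timed by Lemma 2(b). The script played against $O$, up to the end of these steps, is computable from $m$.

This prefix has $n<2^n$ threads. Let $\psi(m)$ be the least word of $\{0,1\}^n$ that none of them gives as its answer in stage $k$. The function $\psi$ is total and computable, so $\psi=\varphi_m$ for some $m$. Let $w_k$ be the consistent accepting path for this $m$, timed by Lemma 2(b). It ends in the state named $\psi(m)$.

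Every thread of the finished script restricts to a thread of this prefix, so its answer in stage $k$ differs from $\psi(m)$. All reading positions of $w_k$ are justified. Thus every thread is refuted in stage $k$. By $(*)$, $O$ is not valid. ∎

### D. A Single Paid Sensor

An unbounded gap remains with one paid sensor, because channels can be replaced by time slots. The mean cost is then the fraction of time for which that sensor is on.

**Theorem 5.** *Fix $n\ge2$. From a Turing machine $M$ one can compute a four-clock TA with one paid sensor, all others being free, such that $\mathrm{opt}=1$ if $M$ accepts, and $\mathrm{opt}_{\rm comp}\le1/n$ otherwise.*

*Proof.* We modify $A_n(R_Q)$. In both modes, each index is now preceded by a *pause*, a word of free events of the form
$$(\mathit{slot}_1\cdots\mathit{slot}_n)^+\ \mathit{resume}.$$
A fourth clock, with an invariant, forces consecutive events of a pause to be exactly 2 time units apart. A *slot numbered $j$* lasts from an event $\mathit{slot}_j$ to the next free event. There is one alarm $a$. The risky mode may emit the index $j$ only if it emitted $a$ in a slot numbered $j$ of the preceding pause.

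We suspend $R_Q$ during pauses by the wrapping technique of [10]. A clock of $R_Q$ whose value is at most 1 when the pause starts is silently reset whenever it reaches 2. This is enforced by the invariant that it is at most 2, and by requiring it to be below 2 at $\mathit{resume}$. A pause has even integer duration, so the clock regains its value. The other clocks of $R_Q$ stay above 1, its largest constant. Thus $R_Q$ behaves as if pauses took no time. As before, keeping all sensors on is valid.

Suppose $M$ does not accept. Run the observer of Theorem 3(ii), subtracting the durations of pauses from the stamps. When its channel is $c$, switch $a$ on exactly in the slots numbered $c$. If it observes no alarm on a risky run, then each index differs from its current channel. So the proof of Lemma 1(b) applies. A run of duration $T$ costs at most $T/n+2$.

Suppose $M$ accepts, and let $O$ be valid. Play the fatal word $n$ times in the healthy mode, delayed by the pauses. In each pause, repeat $\mathit{slot}_1\cdots\mathit{slot}_n$ until there has been a slot in which $a$ is off. Then resume and emit the number of that slot as the index.

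If every pause ended, inserting alarms in these slots would give a faulty run with the same observation, as in $(*)$. So some pause can be continued forever with $a$ always on, and $O$ has mean cost 1. ∎

**Remark 2.** This lower bound also holds for observers that can switch on timeouts, so that the active set depends on the current time as well. In the proof, wait for any instant inside a slot at which $a$ is off, and place the alarm at that instant.

## VI. Optimal Dynamic Observers with a Tolerance

A *digital observer* of rational period $\eta>0$ is a finite automaton that reads the observed events together with *ticks* at times $\eta,2\eta,\dots$. A tick precedes the events with the same stamp. The active set changes only at observed events, so this is a computable observer in the sense of Definition 1. Let $\mathrm{opt}_{\rm dig}$ be the optimum over digital observers of all periods.

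### A. A Finite Game

Fix $A$, $\Delta$, $\pi$ and $\eta$. A *history* consists of an initial set $S_0\subseteq\Sigma$ followed by ticks and pairs $(a,S)$. In a pair, $a$ belongs to the current set and $S$ becomes the current set.

A run *matches* a history if its events and ticks, after deleting the events outside the current set, are those of the history. A history is *feasible* if some run matches it. It is *bad* if both a non-faulty run and a $\Delta$-faulty run match it.

These properties are regular. Extend $A$ by the current set, a clock that generates the ticks, and a flag and a clock that record the time since the first fault. With suitable final states, the region automaton [2] recognizes the histories matched by any run, by a non-faulty run, or by a $\Delta$-faulty run. It has exponential size. So a deterministic automaton of doubly exponential size tells whether a history is feasible and whether it is bad.

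The ticks cut a history into *cells*. The *rate* of a cell is the largest price of a set that is current at some point in it. The rate of a tick is the rate of the cell it ends.

In the game $G_\eta$, Observer first chooses $S_0$. Plant then repeatedly chooses a tick or an event of the current set, keeping the history feasible. After each event, Observer chooses the next set, which does not affect feasibility. Plant may also stop, by moving to a sink with a self-loop. Positions record the state of the deterministic automaton, the current set, the rate of the unfinished cell, and any pending event.

Delete the positions from which Plant can force a bad history. If the initial position is deleted, put $v_\eta=\infty$. Otherwise, for each positional strategy of Observer in the remaining graph, take the largest average rate of the ticks on a reachable simple cycle, or 0 if no such cycle has a tick. Let $v_\eta$ be the least of these numbers.

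**Lemma 3.** *(a) One can compute $v_\eta$ in 2EXPTIME and, if it is finite, a valid digital observer of mean cost at most $v_\eta$.*

*(b) Suppose a strategy of Observer, with arbitrary memory, avoids bad histories. Then $v_\eta$ is finite. For each rational $\lambda$ with $0\le\lambda<v_\eta$, the strategy allows feasible histories with arbitrarily many ticks, whose average rate is at least $\lambda$.*

*Proof.* For rational $\lambda\ge0$, give a tick of rate $r$ the weight $r-\lambda$, and all other moves weight 0. The first alternative of Theorem 1 holds exactly when $\lambda\ge v_\eta$. The denominator of $v_\eta$ is at most the number of positions. So binary search finds $v_\eta$ and an optimal positional strategy within the stated time.

This strategy is a digital observer. Two runs with the same duration and observation match the same history, which is not bad. So the observer is valid. Removing cycles from a play shows that the rates of its first $m$ ticks sum to at most $mv_\eta+O(1)$. Each cell costs at most $\eta$ times its rate, which proves (a).

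A strategy as in (b) stays in the remaining graph. For $\lambda<v_\eta$, the second alternative of Theorem 1 lets Plant drive the total weight to $+\infty$. This gives the required histories. ∎

### B. Synthesis against All Observers

**Theorem 6.** *Given a TA $A$, a price function and rationals $0<\delta<\Delta$, one can compute in 2EXPTIME a number $v\in\mathbb Q\cup\{\infty\}$ such that*
$$\mathrm{opt}_{\rm dig}(A,\Delta)\ \le\ v\ \le\ \mathrm{opt}(A^\delta,\Delta-\delta).$$
*If $v$ is finite, one also obtains a digital observer that is valid for $(A,\Delta)$ and has mean cost at most $v$.*

*Proof.* Let $k$ be the number of distinct prices. Put $\eta=\delta/k$ and $v=v_\eta$. By Lemma 3(a), it remains to show that every observer $O$ valid for $(A^\delta,\Delta-\delta)$ has mean cost at least $v$ on $A^\delta$.

We turn $O$ into a strategy in $G_\eta$ by supplying it with artificial stamps. Rounding the stamps would not suffice, because the most expensive set of a cell could then be active for no time. Instead we let time pass in advance, once for each price.

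*The strategy.* It maintains a virtual time $\theta$, a virtual observation $w$, and a set $P$ of *prepaid* prices. Its current set is always $O(w)$. The operation PAY is the following: if $\pi(O(w))\notin P$, add this price to $P$ and increase $\theta$ by $\eta$.

- Initially $\theta=0$, and $w$ and $P$ are empty. Perform PAY.
- On an event $a$, append $(a,\theta)$ to $w$. Perform PAY.
- On a tick, remove its rate from $P$. Perform PAY.

The set $P$ contains the price of every set used in the unfinished cell, so the removal is always possible. After a history with $m$ ticks, of rates $r_1,\dots,r_m$, induction gives
$$\theta=\eta\,(m+|P|),\qquad 1\le|P|\le k. \tag{1}$$
Virtual time advances only in PAY, while a set of the price being added is active. So the cost of $O$ up to virtual time $\theta$ is
$$\eta\Big(\sum_{i=1}^m r_i+\sum_{p\in P}p\Big). \tag{2}$$

*Retiming runs.* Let $h$ be a history allowed by this strategy, and let $\rho$ be a run of $A$ that matches $h$. Give each transition of $\rho$, observed or not, the value that $\theta$ has just before it. End the run at the final value of $\theta$. Call the result $\rho'$.

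The order of transitions is preserved. At real time $t$ we have $m=\lfloor t/\eta\rfloor$. So by (1), every transition and the end of the run are postponed by an amount in $[0,k\eta]=[0,\delta]$. The start is not moved.

A clock value at a transition, or at the end of the run, is a difference of two of these instants. It therefore changes by at most $\delta$. Invariants are upper bounds and need only be checked at the ends of delays. Hence $\rho'$ is a run of $A^\delta$.

The run $\rho'$ is non-faulty if $\rho$ is, and $(\Delta-\delta)$-faulty if $\rho$ is $\Delta$-faulty. By induction along the run, its observation under $O$ is $w$. Its duration is $\theta$ and its cost is (2).

*Conclusion.* Both $w$ and $\theta$ depend only on $h$. If $h$ were bad, retiming its two runs would contradict the validity of $O$. So Lemma 3(b) applies.

For each rational $0\le\lambda<v$ and arbitrarily large $m$, we obtain a run of $A^\delta$ whose duration lies between $\eta m$ and $\eta(m+k)$, and whose cost is at least $\eta\lambda m$. The mean cost of $O$ is therefore at least $v$. ∎

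For real $\delta\in(0,\Delta)$, put $V(\delta)=\mathrm{opt}(A^\delta,\Delta-\delta)$. An observer valid for one tolerance is valid for every smaller tolerance, at no greater cost. So $V$ is nondecreasing and has at most countably many discontinuities.

**Corollary 1.** *If $V$ is continuous at $\delta$, then $\mathrm{opt}_{\rm dig}(A^\delta,\Delta-\delta)=V(\delta)$. Given arbitrarily precise rational approximations of such a $\delta$, one can compute $V(\delta)$ within any $\varepsilon>0$ and, if it is finite, an $\varepsilon$-optimal digital observer.*

*Proof.* For rationals $0<\alpha<\beta<\Delta$, apply Theorem 6 to $(A^\alpha,\Delta-\alpha)$ with tolerance $\beta-\alpha$. This gives a number $v(\alpha,\beta)\in[V(\alpha),V(\beta)]$.

Take $\alpha<\beta<\delta<\alpha'<\beta'$. Then $v(\alpha,\beta)\le V(\delta)\le v(\alpha',\beta')$, and the observer computed for $\alpha'$ is valid at $\delta$. As the four rationals approach $\delta$, both bounds tend to $V(\delta)$. Stop when they differ by at most $\varepsilon$ or the lower bound is infinite. One of these occurs, since finite values never exceed the largest price. ∎

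### C. Closed Plants

For closed plants, the digitization of [11] gives results without a tolerance.

**Theorem 7.** *Let $A$ be a closed TA.*

*(a) The least peak cost of a valid observer is computable in 2EXPTIME. If a valid observer exists, a digital one attains this cost.*

*(b) Suppose we are given $\kappa$ such that every run of duration $T$ has at most $\kappa(T+1)$ events. Then $\mathrm{opt}=\mathrm{opt}_{\rm dig}$, and this value can be computed to any precision.*

*Proof.* Choose $\eta$ so that $\Delta$ and all constants of $A$ are multiples of $\eta$. The map $t\mapsto\eta\lfloor t/\eta\rfloor$ preserves every inequality $t-t'\le d$ or $t-t'\ge d$ in which $d$ is a multiple of $\eta$. So it maps runs to runs, non-faulty runs to non-faulty runs, and $\Delta$-faulty runs to $\Delta$-faulty runs.

Given a valid $O$, play in $G_\eta$ by supplying $O$ with each event stamped $\eta m$, where $m$ is the number of ticks so far. As in Theorem 6, this strategy avoids bad histories. It uses only sets that $O$ activates on runs of $A$.

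For (a), find the least $p$ such that Observer can avoid bad histories using sets of price at most $p$. These are finite safety games, and a positional winning strategy is a valid digital observer.

For (b), let $\pi_{\max}$ be the largest price. In a rounded run, a finished cell without events costs exactly $\eta$ times its rate. Among $m$ cells, at most $\kappa(\eta m+1)$ contain events. Lemma 3 now gives
$$v_\eta-\eta\kappa\pi_{\max}\le\mathrm{opt}\le\mathrm{opt}_{\rm dig}\le v_\eta ,$$
and $\eta$ can be taken arbitrarily small. ∎

### D. Vanishing Tolerance

The observers of Section V test exact equalities between delays. One might hope to regain computability by requiring only that an observer tolerate *some* $\delta>0$. We rule this out using the following result on TA without silent transitions or invariants.

**Theorem 8 ([13]).** *It is undecidable whether a closed TA accepts all finite timed words.*

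**Theorem 9.** *Fix $n\ge2$ and $\Delta=1$. From a closed TA $C$ one can compute a closed plant with $n$ paid sensors, all others being free, such that:*

*(i) if $C$ is universal, then $V(\delta)=n$ for all $0<\delta<1/2$;*

*(ii) otherwise, a single one-clock finite observer, with one paid sensor on at all times, is valid for all sufficiently small $\delta>0$.*

*Hence $\lim_{\delta\to0^+}V(\delta)$ cannot be approximated within a factor below $n$.*

*Proof.* We define a closed referee $R$ and apply Lemma 1. The alphabet $\Gamma$ has one letter, called a *beat*. The replies are the letters of $C$, together with $\mathit{skip}$ and $\mathit{end}$. Every transition tests $z\le0$ and resets $z$. In $R^\delta$, the first beat therefore comes by time $\delta$, and consecutive beats are at most $\delta$ apart.

The referee is the union of two branches. Once a branch has accepted, it allows any further replies.

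- The *checking branch* simulates $C$ on the replies, ignoring $\mathit{skip}$. It accepts if $C$ is in a final location at the first $\mathit{end}$.
- The *deadline branch* uses drift, as in [14]. At beats of its choice, it alternately takes an $x$-transition, which tests $x=2$ and resets $x$, and a $y$-transition, which tests $y=2$ and resets $y$. It may accept at a $y$-transition if also $x\ge1$. It cannot read $\mathit{end}$ before accepting.

(i) Choose an integer $m\ge1/\delta$. Let $w$ have a beat at every positive multiple of $1/m$ up to $2m+1$. If the replies contain $\mathit{end}$, the checking branch of $R^\delta$ accepts, because $C$ is universal.

Otherwise, the deadline branch takes its $k$-th $x$-transition at time $2k$ and its $k$-th $y$-transition at time $2k+k/m$, for $k=1,\dots,m$. The enlarged guards hold, and $x=1$ at the last transition. So $w$ is fatal for $R^\delta$.

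(ii) Let $u=(b_1,t_1)\cdots(b_\ell,t_\ell)$ be rejected by $C$. Finitely many paths from an initial to a final location are labelled $b_1\cdots b_\ell$. Since $C$ is closed, there is $\varepsilon>0$ such that each of them violates a guard on $u$ by more than $\varepsilon$. After a small perturbation we may assume that the stamps are rational.

Let $\sigma$ reply $b_1,\dots,b_\ell$ in order, giving $b_k$ at the first remaining beat whose stamp is at least $t_k$. It replies $\mathit{end}$ at the next beat, and $\mathit{skip}$ at all other beats. This is a finite strategy with one clock.

When beats are at most $\delta$ apart, $b_k$ is given within $[t_k,t_k+k\delta]$. The reply $\mathit{end}$ is given by time $t_\ell+(\ell+1)\delta$, if the word lasts that long. (Take $t_\ell=0$ if $\ell=0$.) The clock values of $C$ thus differ from those on $u$ by at most $\ell\delta$. For $(\ell+1)\delta\le\varepsilon$, the checking branch of $R^\delta$ cannot accept.

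In the deadline branch, the $k$-th $x$-transition occurs no earlier than $k(2-\delta)$, and the $k$-th $y$-transition no later than $k(2+\delta)$. Acceptance there requires $2k\delta\ge1-\delta$, so it cannot occur before time $1/(4\delta)$. For small $\delta$ this is after $\mathit{end}$. Hence $\sigma$ is safe for $R^\delta$. ∎

## VII. Conclusion

Table I collects the results. Without resource bounds, no algorithm can tell whether one of $n$ paid sensors suffices or all are needed, and on some plants no computable observer saves anything although an arbitrary one does. Specifying a positive tolerance restores finite-state synthesis. Merely asking that some tolerance exist does not.

**Table I. Optimal observers without resource bounds.** Lower bounds allow free sensors, and there are no switching costs.

| Setting | Result |
|---|---|
| Three clocks, $n$ paid sensors | Cost $\le1$ versus $n$ is undecidable |
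| Four clocks, one paid sensor, computable or arbitrary observers | Mean cost $\le1/n$ versus 1 is undecidable |
| Any TA, given $\delta>0$ | A digital observer of mean cost $\le V(\delta)$ in 2EXPTIME |
| Limit $\delta\to0$, $n$ paid sensors | Mean cost $\le1$ versus $n$ is undecidable |
| Closed TA, peak cost | Computable in 2EXPTIME |
| Closed TA with a given bound on the event rate, mean cost | Computable to any precision |

We do not know whether Theorem 3 holds for one-clock plants, or whether the bound on the event rate can be dropped from Theorem 7(b).

## References

[1] K. Altisen, F. Cassez, S. Tripakis. Monitoring and fault-diagnosis with digital clocks. ACSD, 2006.

[2] R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[3] P. Bouyer, D. D'Souza, P. Madhusudan, A. Petit. Timed control with partial observability. CAV, 2003. (The notion of resource used in [4] and [6].)

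[4] P. Bouyer, F. Chevalier, D. D'Souza. Fault diagnosis using timed automata. FoSSaCS, 2005.

[5] P. Bulychev, F. Cassez, A. David, K. G. Larsen, J.-F. Raskin, P.-A. Reynier. Controllers with minimal observation power (application to timed systems). ATVA, 2012. arXiv:1207.1276.

[6] F. Cassez. Dynamic observers for fault diagnosis of timed systems. arXiv:1006.4681, 2010.

[7] F. Cassez, S. Tripakis. Fault diagnosis with static and dynamic observers. *Fundamenta Informaticae* 88, 2008.

[8] L. Clemente, S. Lasota, R. Piórkowski. Timed games and deterministic separability. ICALP, 2020. arXiv:2004.12868.

[9] A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.

[10] T. Henzinger, P. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences* 57, 1998.

[11] T. Henzinger, Z. Manna, A. Pnueli. What good are digital clocks? ICALP, 1992.

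[12] S. Lasota, M. Lehaut, J. Parreaux, R. Piórkowski. One-clock synthesis problems. arXiv:2601.04902, 2026.

[13] J. Ouaknine, J. Worrell. Universality and language inclusion for open and closed timed automata. HSCC, 2003.

[14] A. Puri. Dynamical properties of timed automata. *Discrete Event Dynamic Systems* 10, 2000.

[15] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, D. Teneketzis. Diagnosability of discrete-event systems. *IEEE Transactions on Automatic Control* 40, 1995.

[16] S. Tripakis. Fault diagnosis for timed automata. FTRTFT, 2002.

[17] U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.
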